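# An Analytic Model of Time-Varying Parameters Admits Exact Smooth Adaptive Observers If and Only If It Is Linear-Fractional

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the limits of *adaptive state observation* of linear time-varying (LTV) systems that are excited only on a finite interval. The observer of Pyrkin, Bobtsov, Ortega and Isidori allows unknown constants in the generator of an additive disturbance, but needs a known linear generator for the time-varying parameters. We determine how far this requirement can be relaxed, for analytic parameter models and finite-dimensional observers with $C^\infty$ dynamics and an arbitrary output map. If the parameters are *ratios* of outputs of known linear generators, one such observer reconstructs every observable trajectory in finite time, except at isolated instants. Our main result is the converse. For every other model there is a stable, observable, second-order plant for which *no such observer, of any order,* is exact, even if the input is known to be arbitrarily close to a given set-point change. With a single unknown frequency, even asymptotic state estimation is impossible. In this last example, on an open set of inputs and frequencies, convergent observers of class $C^r$ exist for every finite $r$.

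## 1 Introduction

Generalized parameter estimation-based observers (GPEBO) [1], combined with dynamic regressor extension and mixing (DREM) [2], replace persistency of excitation by excitation on one finite interval. For state-affine systems, observability alone is enough [3]. Unknown time-varying parameters were incorporated in [4]. In [5] they are treated together with an additive disturbance, under interval excitation of a regressor.

The two unknown signals in [5] are modeled differently. The exosystem of the disturbance may contain unknown constants, whereas the generator of the parameters must be linear and known. Thus the disturbance may be a sinusoid of unknown frequency, but the input gain may not. We show that this difference is forced by the problem. For analytic parameter models we prove the following.

- **R1** If the model is *linear-fractional*, then every class of plants built on it, with an uncertain exosystem, has a smooth observer that is exact on all its observable trajectories.
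- **R2** If it is not, then there is an observable second-order plant on which every smooth finite-dimensional observer reaches the same internal state for a continuum of parameter values.
- **R3** In **R2**, "smooth" cannot be replaced by "of class $C^r$" for any finite $r$.

The main contribution is **R2**. It is not restricted to GPEBO: the observer may be nonlinear and time-varying, and it may feed its estimates back into its filters. The closest earlier results that we know are the following.

- Sinusoidal parameters of unknown frequency are estimated in [6]. There the full, delayed state is measured, and a logarithm makes the parameter additive. General nonlinear parameterizations are treated in [7] under persistency of excitation.
- Parameter estimation-based observers exist for nonlinear systems under distinguishability assumptions [8]. There the input is absorbed into the time dependence of the system, so the map that recovers the state depends on the past input. By **R2**, this dependence cannot in general be realized with finitely many smooth filter states.
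- In LTV output regulation, one uncertain parameter can rule out finite-dimensional *linear* internal models [9]. Clearing a parameter-dependent denominator enlarges the class that adaptation can handle [10]. Our construction for **R1** uses the same device, together with GPEBO filters.
- Finite-dimensional solutions are known not to exist for the cubic sensor in stochastic filtering [11], and for robust nonlinear regulation under unstructured perturbations [12]. Our plant is noise-free, and one unknown real constant suffices.

We are not aware of an earlier necessary condition on the parameter model that applies to all smooth adaptive observers.

Section 2 formulates the problem, and Section 3 proves **R1**. Section 4 contains the main result, Section 5 gives examples and proves **R3**, and Section 6 concludes. Appendix A collects three lemmata. Appendix B proves the result on nonlinear control systems on which **R2** rests.

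**Notation.** $\mathbf e_i$ is the $i$-th Euclidean basis vector. $A_n$ is the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. *Smooth* means $C^\infty$. A function is *analytic* on a set if it is real analytic near that set. The space $C_c^\infty(0,T)$ carries the topology of uniform convergence of each derivative. The norm $|V_1\wedge\dots\wedge V_j|$ is the volume spanned by the vectors $V_i$. The positive constants $c,C$ may change from line to line.

## 2 Problem Formulation

As in [5], consider the plant

$$
\dot x=[A_n+\theta(t)\mathbf e_1^\top]x+B(t)u+\mathbf e_n\delta,\qquad y=\mathbf e_1^\top x, \tag{1}
$$

with $x(t)\in\mathbb R^n$ and a smooth scalar input $u$. The disturbance satisfies

$$
\delta^{(m)}=\Gamma_1\delta+\dots+\Gamma_m\delta^{(m-1)},
$$

with $\Gamma\in\mathbb R^m$ unknown. This covers every time-invariant linear exosystem of order $m$. The case $m=0$ means $\delta=0$.

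A *parameter model* is an analytic function $b:[0,\infty)\times\Lambda\to\mathbb R$, where $\Lambda\subset\mathbb R^p$ is open and connected. Typically $b(\cdot,\lambda)$ is the output of a linear or nonlinear generator, and $\lambda$ collects its unknown constants and initial conditions.

A *class of plants built on $b$* is specified by integers $n,m,k$ and a set of pairs $(\theta,B)$. Each entry of each pair must be a linear combination of at most $k$ functions taken from

$$
\{1\}\cup\{\partial_t^ib(\cdot,\lambda):0\le i\le k,\ \lambda\in\Lambda\}.
$$

The class is known. The actual pair, the vector $\Gamma$ and the initial conditions are unknown.

**Definition 1.** The model $b$ is *linear-fractional* if there is a finite-dimensional space $\mathcal F$ of analytic functions on $[0,\infty)$ such that, for every $\lambda\in\Lambda$,

$$
q(t)\,b(t,\lambda)=g(t)\qquad\text{for some } g,q\in\mathcal F,\ q\not\equiv0 .
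$$

A *smooth observer* is a system

$$
\dot\chi=f(t,\chi,u,y),\quad \chi(0)=\chi_0\in\mathbb R^{n_\chi},\qquad (\hat x,\hat\theta,\hat B)=h(t,\chi,u,y), \tag{2}
$$

where $f$ is smooth on an open subset of $\mathbb R^{n_\chi+3}$. The designer chooses $n_\chi$, $\chi_0$, $f$ and $h$. No regularity is required of $h$.

Fix $T>0$. A trajectory is *observable* if no other choice of $(\theta,B,\delta,x(0))$ in the class produces the same output on $[0,T]$ from the same input. The observer is *exact* on a trajectory if $\chi$ exists on $[0,\infty)$ and $(\hat x,\hat\theta,\hat B)=(x,\theta,B)$ for almost all $t\ge T$.

Our goal is to identify the models for which observability guarantees an exact smooth observer.

**Remark 1.** The parameter generators of [5], with analytic matrices, give Definition 1 with $q=1$. Conversely, if $\psi_i$ is a basis of $\mathcal F$, every element of $\mathcal F$ is an output $\xi_0$ of the known LTV system $\dot\xi_0=\sum_{i\ge1}\dot\psi_i(t)\xi_i$, $\dot\xi_i=0$. Hence the linear-fractional models are exactly the ratios of outputs of known analytic linear generators.

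## 3 Reducing Linear-Fractional Models to a Regression Equation

In this section we absorb the unknown denominator into a change of coordinates and then apply GPEBO.

**Proposition 1.** If $b$ is linear-fractional, every class of plants built on $b$ has a smooth observer that is exact on all its observable trajectories. On each such trajectory, the times $t\ge T$ at which the estimate may be wrong are isolated.

*Proof.* Sums and derivatives of ratios are ratios. After replacing $\mathcal F$ by a larger finite-dimensional space, we can therefore fix, for each pair $(\theta,B)$, a nonzero $q\in\mathcal F$ such that the entries of $q\theta$ and $qB$ lie in $\mathcal F$.

Put $N=n+m$ and append $\delta,\dots,\delta^{(m-1)}$ to $x$. The constant part of the resulting system matrix is a companion matrix, which is observable from the first coordinate. A constant change of coordinates, depending on $\Gamma$, gives

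$$
\dot\xi=A_N\xi+a_y(t)y+a_u(t)u,\qquad y=\xi_1, \tag{3}
$$

where the entries of $qa_y$ and $qa_u$ lie in $\mathcal F$.

Let $\mu=q^N$ and define the lower triangular matrix $P(t)$ by

$$
P_{ij}=(-1)^{i-j}\binom{N-j}{i-j}\mu^{(i-j)},\qquad i\ge j .
$$

Pascal's rule gives $\dot P+PA_N-A_NP=\ell\,\mathbf e_1^\top$, where $\ell_i$ is a constant multiple of $\mu^{(i)}$. Hence $\eta=P\xi$ satisfies

$$
\dot\eta=A_N\eta+(Pa_y+\ell)y+Pa_uu,\qquad \eta_1=\mu y. \tag{4}
$$

Consider all products of $N$ derivatives, of orders $0$ to $N$, of elements of $\mathcal F$. They span a finite-dimensional space with a known basis $\psi_i$. Every term of $\mu^{(j)}$ with $j<N$ contains a factor $q$. Consequently

$$
Pa_y+\ell=\sum_i\psi_i\alpha_i,\qquad Pa_u=\sum_i\psi_i\beta_i,\qquad \mu=\sum_i\psi_i\mu_i ,
$$

with constant $\alpha_i,\beta_i\in\mathbb R^N$ and $\mu_i\in\mathbb R$. Introduce the filters

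$$
\dot\Omega_i=A_N\Omega_i+\psi_iyI_N,\qquad \dot\Pi_i=A_N\Pi_i+\psi_iuI_N,
$$

with zero initial conditions. The solutions of the differential equation in (4) are

$$
\eta=e^{A_Nt}\eta_0+\sum_i(\Omega_i\alpha_i+\Pi_i\beta_i). \tag{5}
$$

The constraint $\eta_1=\mu y$ becomes $\varphi^\top(t)\Theta=0$. Here $\Theta$ stacks $\eta_0$ and all $\alpha_i,\beta_i,\mu_i$, and the measurable row $\varphi^\top$ consists of $\mathbf e_1^\top e^{A_Nt}$, $\mathbf e_1^\top\Omega_i$, $\mathbf e_1^\top\Pi_i$ and $-\psi_iy$. Complete the observer with

$$
\dot W=\varphi\varphi^\top,\qquad W(0)=0.
$$

At time $t>0$ the output map selects any candidate $(\theta,B,\Gamma,\eta_0)$ of the class whose vector $\Theta$ satisfies $W(t)\Theta=0$. The true one qualifies. It returns the candidate's $\theta(t)$ and $B(t)$. If $q(t)\neq0$, it also returns the state $x$ that corresponds to $\xi=P^{-1}\eta$, with $\eta$ given by (5).

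The selected candidate satisfies (4) on $[0,t]$. Thus $\xi=P^{-1}\eta$ satisfies (3) away from the isolated zeros of $q$. The relations $\xi_1=y$ and $\xi_{i+1}=\dot\xi_i-a_{y,i}y-a_{u,i}u$ extend $\xi$ smoothly across these zeros. The candidate therefore defines a trajectory of the class with the measured input and output. For $t\ge T$, observability forces it to be the true trajectory. ∎

## 4 Characterization of the Admissible Models

The converse needs only one class, which we call the *test plant*:

$$
\dot x_1=-2x_1+x_2+b(t,\lambda)u,\qquad \dot x_2=-x_1-\partial_tb(t,\lambda)\,u,\qquad y=x_1. \tag{6}
$$

Its system matrix is known and Hurwitz, and there is no disturbance. We use only the initial condition $x(0)=0$ and the set-point changes

$$
\mathcal U=\{u:\ u(0)=0,\ \dot u\in C_c^\infty(0,T),\ u(T)\ne0\},
$$

with the topology induced by $\dot u$. In terms of $\bar x_2=x_2+bu$, the plant reads

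$$
\dot y=-2y+\bar x_2,\qquad \dot{\bar x}_2=-y+b\dot u,\qquad\text{so that}\qquad \ddot y+2\dot y+y=b\,\dot u. \tag{7}
$$

The data determine $b$ on any interval where $\dot u\ne0$, and hence everywhere by analyticity. They also determine $x_2=\dot y+2y-bu$. So *all* trajectories with $u\in\mathcal U$ are observable.

The following is our main result.

**Proposition 2.** For an analytic parameter model $b$, the following are equivalent.

**(i)** The model is linear-fractional.

**(ii)** Every class of plants built on $b$ has a smooth observer that is exact on all its observable trajectories.

**(iii)** Some smooth observer is exact on the test plant for all $(u,\lambda)$ in some nonempty open subset of $\mathcal U\times\Lambda$.

Moreover, suppose that (i) fails. Consider any smooth observer, and any nonempty open set $\mathcal O\subset\mathcal U\times\Lambda$ on which its solutions exist for all $t\geq0$. Then $\mathcal O$ contains a smooth curve $(u_\ell,\lambda_\ell)$ such that the functions $b(\cdot,\lambda_\ell)$ are not all equal, and yet

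$$
(\chi(t),u(t),y(t))\ \text{ is independent of }\ell\text{ for every }t\ge T. \tag{8}
$$

For any two points $\ell,\ell'$ of the curve, at least one of the two trajectories satisfies

$$
\limsup_{t\to\infty}|\hat x(t)-x(t)|\ \ge\ \tfrac12|u(T)|\,\limsup_{t\to\infty}|b(t,\lambda_\ell)-b(t,\lambda_{\ell'})|. \tag{9}
$$

*Proof.* Proposition 1 shows that (i) implies (ii). Since the test plant is observable, (ii) implies (iii).

Suppose that (i) fails. We may assume that $\mathcal O$ is a product of open sets. By Lemma 1(iii) of Appendix A, its second factor contains an analytic curve along which $b$ is still not linear-fractional. Restricting to this curve, we may take $\Lambda$ to be an interval.

Put $v=\dot u$ and $z=(u,y,\bar x_2,\chi)$. By (2) and (7),

$$
\dot z=F_0(t,z)+v\,[\mathbf e_1+b(t,\lambda)\mathbf e_3],\qquad F_0=\big(0,\,-2y+\bar x_2,\,-y,\,f(t,\chi,u,y)\big).
$$

Proposition 3 of Appendix B gives an interval of values of $\lambda$, and inputs $u_\lambda$ with $(u_\lambda,\lambda)\in\mathcal O$, that all produce the same $z(T)$. For $t\ge T$ we have $v=0$, so the equation no longer contains $\lambda$. This proves (8).

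If $b$ were independent of $\lambda$ on this interval, it would be so on all of $\Lambda$ by analyticity, and it would then be linear-fractional. Hence two of the functions $b(\cdot,\lambda)$ are different, and they agree only at isolated times. By (8), the observer gives the same estimates for both, so (iii) fails.

Finally, for $t\geq T$ we have $x_2=\bar x_2-b\,u(T)$, where $\bar x_2$ and $u(T)$ are common to the whole curve. The triangle inequality gives (9). ∎

**Remark 2.** Suppose that $b$ is not linear-fractional, and that smooth, forward complete filters produce for the test plant a regression $\mathbf Y=\boldsymbol\Omega^\top\mathcal G(\lambda)$, of the separable type used in [5]. Let $\mathcal G$ be injective, and let $\mathbf Y,\boldsymbol\Omega$ be smooth functions of $(t,\chi,u,y)$. Then $\boldsymbol\Omega$ is not interval exciting for *any* $(u,\lambda)\in\mathcal U\times\Lambda$. Indeed, interval excitation is an open condition. Where it holds, the additional states $\int\boldsymbol\Omega\boldsymbol\Omega^\top$ and $\int\boldsymbol\Omega\mathbf Y$ determine $\lambda$, which contradicts (8).

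**Remark 3.** The proof of (8) is unchanged if $f$ also depends on $\bar x_2$, that is, if $\dot y$ is measured.

## 5 Examples

**Models that are admissible.** A solution of the Riccati equation $\dot b=a_0(t)+a_1(t)b+a_2(t)b^2$ has the form $g/q$, where $\dot g=a_1g+a_0q$ and $\dot q=-a_2g$. If the $a_i$ are known and analytic, Proposition 1 therefore applies to any open interval of initial conditions with global solutions. It also applies to pole-free ratios of trigonometric polynomials with finitely many known frequencies.

**A known generator that is not admissible.** The equation $\dot b=-b^3/2$ gives $b=(t+\lambda)^{-1/2}$ with $\lambda>0$. Take distinct $\lambda_1,\dots,\lambda_K$. Under analytic continuation around the points $-\lambda_i$, the products $\prod_{i\in I}b(\cdot,\lambda_i)$ change sign according to distinct patterns, so they are linearly independent. By Lemma 1, the model is not linear-fractional. Thus exact smooth observers exist for $\dot b=-b^2$, but not for $\dot b=-b^3/2$.

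**One unknown frequency.** Let $b=\cos\lambda t$ with $\lambda>0$. The input vector of the test plant satisfies

$$
\dot B=\begin{bmatrix}0&-1\\ \lambda^2&0\end{bmatrix}B,\qquad B(0)=\mathbf e_1 .
$$

This differs from the setting of [5] only in that one entry of the generator is unknown. For $\lambda_i=2^i$, the products $\prod_{i\in I}\cos\lambda_it$ have distinct highest frequencies, so they are linearly independent. Hence the model is not linear-fractional.

The difference of two cosines with distinct positive frequencies has mean square one. By (9), for every smooth observer with global solutions,

$$
\limsup_{t\to\infty}|\hat x(t)-x(t)|\ge\tfrac12|u(T)|\qquad\text{on a dense set of pairs }(u,\lambda).
$$

**Observers of finite smoothness.** Keep $b=\cos\lambda t$ and take $T=3$. Consider the open set on which $1<\lambda<2$ and $1<\dot u<2$ on $[1,2]$. For each integer $r\ge1$ we construct an observer with $f\in C^r$ that converges on this whole set. We start from the classical method of modulating functions.

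Put $k=r+3$, $N=r(k+4)$ and $\tau=t-1$, and expand

$$
\cos\lambda s=\sum_{j<N}b_j(\lambda)(s-1)^j+(s-1)^N\tilde b(s,\lambda).
$$

Multiply the last equation of (7) by $\psi(s)=(s-1)^k(t-s)^2$ and integrate over $[1,t]$. This gives

$$
\mathcal Y:=\int_1^t(\psi''-2\psi'+\psi)\,y\,ds=\sum_{j<N}b_j(\lambda)m_j+\mathcal R,
$$

where

$$
m_j=\int_1^t(s-1)^j\psi\,\dot u\,ds,\qquad \mathcal R=\int_1^t(s-1)^N\tilde b\,\psi\,\dot u\,ds.
$$

Integrate by parts to remove $\dot u$, and write $\tau_+=\max\{\tau,0\}$. Then $\mathcal Y$ and the $m_j$ are combinations, with coefficients polynomial in $t$, of finitely many integrators driven by $\tau_+^iy$ and $\tau_+^iu$, with $i\ge r+1$. Likewise, $\mathcal R$ is a combination of three integrators

$$
\dot\varrho_i=\tau_+^{k+N-1}\phi_i(t,\lambda)\,u,\qquad \varrho_i(0)=0, \tag{10}
$$

with known smooth $\phi_i$. These three are not yet realizable, because they contain $\lambda$.

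For small $\tau>0$, the quantity $\tau^{-k-3}m_0$ stays in a compact subset of $(0,\infty)$, and $\tau^{-k-3}m_j=O(\tau)$ for $j\ge1$. Also, $b_0'(\lambda)=-\sin\lambda\ne0$ on $[1,2]$. The implicit function theorem and a cutoff give $\tau_0>0$ and a smooth, compactly supported $H$ such that, on all the trajectories considered,

$$
\lambda=H\big(\tau^{-k-3}(\mathcal Y-\mathcal R,\,m_0,\dots,m_{N-1})\big),\qquad 0<\tau\le\tau_0. \tag{11}
$$

Substitute the right-hand side of (11) for $\lambda$ in (10). On bounded sets, the derivatives of order at most $r$ of the new right-hand side are $O(\tau^{k+N-1-r(k+4)})=O(\tau^{k-1})$. It is therefore of class $C^r$ across $\tau=0$. The true integrals solve the new equations for $\tau\le\tau_0$, so by uniqueness the observer computes them.

Add one more integrator, driven by the right-hand side of (11) times a smooth pulse of unit area supported in $0<\tau<\tau_0$. It stores $\lambda$ exactly. Since $\bar x_2\to0$ exponentially, so does the error of the estimate $\hat x=(y,-u\cos\lambda t)$.

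## 6 Concluding Remarks

We have characterized the analytic parameter models for which observability guarantees an exact smooth adaptive observer. The known linear generators of [5] can be replaced by ratios of such generators, and by no other analytic model. In particular, an unknown frequency can be tolerated in the additive disturbance but not, in general, in the input vector.

The characterization concerns models, and a particular plant built on an inadmissible model may still have an observer. Proposition 1 is an existence result, with no claim on the cost or noise sensitivity of its output map. The curve in Proposition 2 may be short, so accurate approximate parameter estimates are not excluded. Hybrid observers and persistently exciting inputs are outside the scope of the negative result.

## References

[1] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer and D. Dochain, Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors, *Automatica*, 129, 2021.

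[2] S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, Performance enhancement of parameter estimators via dynamic regressor extension and mixing, *IEEE Trans. Automatic Control*, 62(7), 2017.

[3] L. Wang, R. Ortega and A. Bobtsov, Observability is sufficient for the design of globally exponentially stable state observers for state-affine nonlinear systems, *Automatica*, 149, 2023.

[4] A. Bobtsov, R. Ortega, B. Yi and N. Nikolaev, Adaptive state estimation of state-affine systems with unknown time-varying parameters, *International Journal of Control*, 95(9), 2022.

[5] A. Pyrkin, A. Bobtsov, R. Ortega and A. Isidori, An adaptive observer for uncertain linear time-varying systems with unknown additive perturbations, arXiv:2112.05497, 2021.

[6] O. Kozachek, A. Bobtsov and N. Nikolaev, Adaptive observer for a nonlinear system with partially unknown state matrix and delayed measurements, arXiv:2211.08827, 2022.

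[7] I. Tyukin, E. Steur, H. Nijmeijer and C. van Leeuwen, Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters, *Automatica*, 49, 2013.

[8] B. Yi, L. Fang and R. Ortega, On the solvability of parameter estimation-based observers for nonlinear systems, arXiv:2603.09076, 2026.

[9] J. Zha and Z. Zhang, Robust output regulation of uncertain linear time-varying systems, arXiv:2601.17464, 2026.

[10] J. Zha and Z. Zhang, Adaptive robust output regulation of uncertain linear time-varying systems, arXiv:2611.15500, 2026.

[11] M. Hazewinkel, S. I. Marcus and H. J. Sussmann, Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem, *Systems & Control Letters*, 3, 1983.

[12] M. Bin, D. Astolfi and L. Marconi, About robustness of control systems embedding an internal model, *IEEE Trans. Automatic Control*, 68(3), 2023.

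## Appendix A: Auxiliary Lemmata

The first lemma gives a determinant test for Definition 1. For $K\geq 1$ define

$$
\Delta_K(t_1,\dots,t_{2^K};\lambda_1,\dots,\lambda_K)=\det\Big[\prod_{i\in I}b(t_l,\lambda_i)\Big]_{l,I},
$$

where $I$ ranges over the subsets of $\{1,\dots,K\}$. For fixed $\lambda_i$, this determinant vanishes for all $t_l$ if and only if the $2^K$ products are linearly dependent functions of time.

**Lemma 1.**

(i) For every $M$ there is $K$ with the following property. If $g_1,q_1,\dots,g_K,q_K$ lie in a space of functions of dimension at most $M$, and $q_i(t_l)\ne0$ for all $i,l$, then $\det\big[\prod_{i\in I}g_i(t_l)/q_i(t_l)\big]_{l,I}=0$.

(ii) The model $b$ is linear-fractional if and only if $\Delta_K\equiv0$ for some $K$.

(iii) If $b$ is not linear-fractional, every nonempty open subset of $\Lambda$ contains an analytic curve $\gamma(\ell)$, $|\ell|<1$, such that $b(t,\gamma(\ell))$ is not linear-fractional.

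*Proof.* (i) The $2^K$ functions $\prod_{i\in I}g_i\prod_{i\notin I}q_i$ lie in a space of dimension at most $\binom{K+M-1}{K}$. This is less than $2^K$ for large $K$, so they are linearly dependent. Divide by $\prod_iq_i$.

(ii) If $b$ is linear-fractional, then $\Delta_K\equiv0$ for some $K$, by (i) and continuity. Conversely, take the least $K$ with $\Delta_K\equiv0$. Choose $\lambda_1,\dots,\lambda_{K-1}$ whose $2^{K-1}$ products are independent, and let $\mathcal F$ be their span. For any $\lambda_K=\lambda$, a dependence among the $2^K$ products reads $q\,b(\cdot,\lambda)=g$, with $g,q\in\mathcal F$ not both zero. This forces $q\not\equiv0$.

(iii) Consider the Banach space of curves $\gamma(\ell)=\sum_i\gamma_i\ell^i$ with norm $\sum_i|\gamma_i|$. Take a small open ball around a constant curve in the given open set. By (ii) and analyticity, the tuples $(\lambda_1,\dots,\lambda_K)$ with independent products form an open dense subset of $\Lambda^K$. Evaluation at $K$ fixed distinct points of $(-1,1)$ is a continuous open map, so the preimage of this subset is open and dense in the ball. By Baire's theorem, one curve works for all $K$. Apply (ii) to that curve. ∎

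The second lemma is a standard consequence of Taylor approximation. On a small ball, a smooth function that is not too small behaves like a polynomial.

**Lemma 2.** Let $F_1,\dots,F_l$ be smooth maps from a ball of radius $R$ in a Banach space into a Euclidean space, with $\|D^kF_i\|\le C_k$ for all $k$. Write $\|F\|_r$ for the supremum of $|F|$ on the concentric ball of radius $r$. Suppose that $\|F_i\|_R\ge R^M$ for all $i$. There are $c,R_0>0$, depending only on $l$, $M$ and the $C_k$, such that for $R<R_0$:

(i) $\|F_i\|_{R/9}\ge c\|F_i\|_R$ for all $i$;

(ii) there is a single point of the ball at which $|F_i|\ge c\|F_i\|_R$ for all $i$.

*Proof.* After composing with suitable unit linear functionals, we may assume that the $F_i$ are scalar. We may also assume that $M$ is an integer. The Taylor polynomials of degree $M$ have error $O(R^{M+1})$, so it suffices to treat polynomials of bounded degree.

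For (i), restrict to a line through the center and a point where the supremum is almost attained. Then use the equivalence of norms on univariate polynomials of bounded degree.

For (ii), restrict two polynomials $P,Q$ to a segment joining points where their suprema are almost attained. Compactness of the normalized univariate polynomials of bounded degree gives $\|PQ\|_R\ge c\|P\|_R\|Q\|_R$. Iterate this inequality, and choose a point where the product of all $l$ polynomials almost attains its supremum. ∎

The third lemma is a quantitative form of Lemma 1. In it, $\Lambda$ is an interval, $\Lambda_1\subset\Lambda$ is a compact interval, and $G,Y:\mathbb R\times\mathbb R^d\to\mathbb R^{d+1}$ are smooth with compact support.

**Lemma 3.** Suppose that $b$ is not linear-fractional. For each integer $J\geq1$ there is $\nu(J)\ge1$ with the following property.

Let $I\subset[0,T]$ be an interval of length $2R$. Let $(z,\lambda,p)(\vartheta)$, $|\vartheta|\le R$, be a smooth curve in $\mathbb R^d\times\Lambda_1\times\mathbb R^{d+1}$ whose $k$-th derivative is bounded by $C_k$ for each $k\geq0$. Assume that, for some $M$:

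- $|z(\vartheta)-z(0)|\le\sigma$ for all $\vartheta$;
- the range of $\lambda(\cdot)$ contains an interval of length $\eta$, where $R^M\le\eta\le R$;
- $\sup_{\vartheta,\,t\in I}|p^\top Y(t,z)|\ge\kappa\ge R^M$.

Then, for $R<R_0$,

$$
\sigma^J+\sup_{\vartheta,\,t\in I}\big|p^\top[G(t,z)+b(t,\lambda)Y(t,z)]\big|\ \ge\ c\,\kappa\,\eta^{\nu(J)}. \tag{12}
$$

Apart from the fixed data, $c$ and $R_0$ depend only on $J$, $M$ and the $C_k$. The exponent $\nu(J)$ does not depend on $M$ or the $C_k$.

*Proof.* Let $e$ be the left-hand side of (12). Put $q(\vartheta,t)=p^\top Y(t,z)$ and $g(\vartheta,t)=-p^\top G(t,z)$. Expand $G$ and $Y$ in $z$ about $z(0)$ to degree $J-1$. This gives functions $\hat q,\hat g$ within $C\sigma^J$ of $q,g$, so that $|b\hat q-\hat g|\le Ce$.

For all $\vartheta$, the functions $\hat q(\vartheta,\cdot)$ and $\hat g(\vartheta,\cdot)$ lie in one space. It is spanned by the components of $\partial_z^\alpha G(\cdot,z(0))$ and $\partial_z^\alpha Y(\cdot,z(0))$ with $|\alpha|<J$. Its dimension is bounded in terms of $d$ and $J$. Choose $K$ for this bound, as in Lemma 1(i).

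By Lemma 1(ii), the analytic function $\Delta_K$ is not identically zero. Its order of vanishing on the compact set $[0,T]^{2^K}\times\Lambda_1^K$ is therefore bounded by some $\nu(J)\geq1$. By compactness and Taylor's formula, the supremum of $|\Delta_K|$ on any cube of small side $\eta$ in this set is at least $c\eta^{\nu(J)}$.

Apply Lemma 2(ii) on the cube $I^{2^K}\times[-R,R]^K$. It gives points $t_l,\vartheta_i$ at which

$$
|\Delta_K(t_1,\dots,t_{2^K};\lambda(\vartheta_1),\dots,\lambda(\vartheta_K))|\ge c\eta^{\nu(J)},\qquad |q(\vartheta_i,t_l)|\ge c\kappa\quad\text{for all }i,l.
$$

If $e/\kappa$ exceeds a small constant, (12) already holds. Otherwise $|\hat q|\ge c\kappa$ at all these points, and there $|b-\hat g/\hat q|\le Ce/\kappa$. Replacing $b$ by $\hat g/\hat q$ makes the determinant vanish, by Lemma 1(i). Hence $c\eta^{\nu(J)}\le Ce/\kappa$, which is (12). ∎

## Appendix B: Steering a Smooth System to One State for an Interval of Parameters

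In this appendix we study the system

$$
\dot z=F_0(t,z)+v(t)\,[F_1(t,z)+b(t,\lambda)F_2(t,z)],\qquad z(0)=z_0\in\mathbb R^d, \tag{13}
$$

under two standing assumptions.

**Assumption A1** [Model] The set $\Lambda$ is an open interval, and the analytic model $b$ is not linear-fractional.

**Assumption A2** [Smoothness] The $F_i$ are smooth on an open subset of $\mathbb R^{1+d}$. The solution of (13) exists on $[0,T]$ for all $(v,\lambda)$ in a nonempty open set $\mathcal N\subset C_c^\infty(0,T)\times\Lambda$.

**Proposition 3.** Under A1 and A2, the set $\mathcal N$ contains a smooth curve $(v_\lambda,\lambda)$, with $\lambda$ ranging over an open interval, along which $z(T)$ is constant.

The plan is to find a trajectory along which variations of $v$ produce every direction that $F_1$ and $F_2$ could produce separately. A change of $\lambda$ can then be compensated by a change of $v$.

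### B.1 Reduction to a rank condition

Let $\Psi(t)$ be the principal matrix solution of the variational equation of (13), and put

$$
\mathcal S(v,\lambda)=\operatorname{span}\{\Psi(t)^{-1}F_i(t,z(t)):\ 0<t<T,\ i=1,2\}.
$$

Let $d_*$ be the largest dimension of $\mathcal S$ on $\mathcal N$, attained at $(v_0,\lambda_0)$. All first derivatives of $z(T)$ with respect to $v$ and $\lambda$ lie in $\Psi(T)\mathcal S$. Their joint rank is therefore at most $d_*$ throughout $\mathcal N$.

It suffices to find a point of $\mathcal N$ at which the derivative with respect to $v$ alone has rank $d_*$. Indeed, choose $d_*$ directions in $v$ that realize this rank. Near that point, $\partial_\lambda z(T)$ is a linear combination of the corresponding derivatives, with smooth coefficients. Integrating the resulting differential equation for $v_\lambda$ keeps $z(T)$ constant.

We will find such a point arbitrarily close to $(v_0,\lambda_0)$. We may thus cut off the $F_i$ away from the nominal trajectory and assume that they have compact support. Pulling back by the flow of $F_0$, we may also assume that $F_0=0$.

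Choose $\varepsilon>0$ and a smooth function $\beta(t)$ supported in $[2\varepsilon,T-2\varepsilon]$. We require $\beta=1$ on the support of $v_0$, and at finitely many times whose vectors span $\mathcal S(v_0,\lambda_0)$. On the space of $\zeta=(t,z)$ define

$$
G=(0,\beta F_1),\quad Y=(0,\beta F_2),\qquad X_0=(1,0),\quad X_1=G+bY,\quad X_2=Y .
$$

We treat the rate of the clock as a second control, and consider the driftless system

$$
\frac{d\zeta}{ds}=w_0(s)X_0+w_1(s)X_1(\zeta,\lambda),\qquad \zeta(0)=(0,z_0),\quad 0\le s\le T. \tag{14}
$$

Write $a=(w_0,w_1,\lambda)\in L^1\times L^1\times\mathbb R$, with the sum norm. Let $\mathbb B_R$ be the closed ball of radius $R$ about $a_0=(1,v_0,\lambda_0)$. The controls in this ball may run the clock backwards. They serve only as a tool, and we return to actual inputs in B.3.

Let $\Phi(s,a)$ be the principal matrix solution of the variational equation of (14), and put

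$$
V_i(s,a)=\Phi(s,a)^{-1}X_i(\zeta(s,a),\lambda),\qquad i=0,1,2.
$$

These vectors are continuous in $s$, and the first coordinate of $V_0$ is $1$. By Gronwall's inequality, $\zeta$, $\Phi^{\pm1}$ and the $V_i$ are smooth in $a$ on a fixed ball, with derivatives of each order bounded uniformly in $s$. The variation of $\zeta$ in a direction $(\bar w_0,\bar w_1,\bar\lambda)$ is

$$
\Phi(s,a)\int_0^s\big(\bar w_0V_0+\bar w_1V_1+\bar\lambda\,w_1\,\partial_\lambda b\,V_2\big)\,ds'. \tag{15}
$$

For $j\ge1$ and $0<\tau\le T$ define

$$
D_j(\tau,R)=\sup\big\{|V_{i_1}(s_1,a)\wedge\dots\wedge V_{i_j}(s_j,a)|:\ a\in\mathbb B_R,\ s_l\in[0,\tau],\ i_l\in\{0,1\}\big\}.
$$

Define $E_j(\tau,R)$ in the same way, with $i_l\in\{0,1,2\}$. Both quantities are nondecreasing in $\tau$ and $R$. By Lemma 2(i), for every $M$ and all small $R$, uniformly in $\tau$,

$$
D_j(\tau,9R)\le CD_j(\tau,R)+R^M,\qquad E_j(\tau,9R)\le CE_j(\tau,R)+R^M. \tag{16}
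$$

### B.2 The key estimate

**Lemma 4.** For each $1\le j\le d+1$ there is $N_j\ge1$ with the following property. For every $L\ge1$ there is $R_0>0$ such that, for all $R<R_0$ and all $\tau\in(0,T]$,

$$
E_j(\tau,R)\ge R^L\quad\Longrightarrow\quad D_j(\tau,R)\ge R^{N_jL}.
$$

*Proof.* We use induction on $j$. The case $j=1$ holds because $|V_0|\ge1$. Let $j\ge2$ and $N=\max_{k<j}N_k$. Put $\epsilon_j=1$ and, for $k=j-1,\dots,1$,

$$
J_k=\Big\lceil\frac{2N+3}{\epsilon_{k+1}}\Big\rceil,\qquad \epsilon_k=\min\Big\{\frac{\epsilon_{k+1}}2,\ \frac1{5N\nu(J_k)}\Big\}. \tag{17}
$$

Here $\nu$ comes from Lemma 3, for a fixed compact interval $\Lambda_1$ with $\lambda_0$ in its interior. These numbers do not depend on $L$.

Put $\rho=R^{L/\epsilon_1}$, so that $\rho^{\epsilon_k}\le R^L\le R$ for all $k$. We will prove that $D_j(\tau,R)\ge\rho^{2N+3}$, which gives the claim with $N_j=(2N+3)/\epsilon_1$. Below, $R$ is small. The constants may depend on $L$, but not on $R$ or $\tau$.

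*Step 1: Go back to a time at which $E_j$ is of order $\rho$.* For $s\le\varepsilon$ and $R<\varepsilon$, the clock has not reached the support of $\beta$. Hence $V_0=X_0$ and $V_1=V_2=0$, and so $E_j(\varepsilon,R)=0$. It follows that

$$
\tau^*=\inf\{\tau':E_j(\tau',R)\ge\rho\}\in[\varepsilon,\tau].
$$

For small $h>0$ put $\tau_1=\tau^*-h$ and $\tau_2=\min\{\tau^*+h,\tau\}$. Then $E_j(\tau_1,R)<\rho\le E_j(\tau_2,R)$.

Since (14) is driftless, the part of any control on $[\tau_1-h,\tau_2]$ can be run faster, on $[\tau_1-h,\tau_1]$, without changing the values taken by $\zeta$ and $\Phi$. Continue with the nominal control afterwards. As the nominal control is bounded, the distance from $a_0$ increases by at most $Ch$. For $Ch\le R$ we obtain $E_j(\tau_1,2R)\ge\rho$.

Now use (16), and replace $\tau$ by the smaller time $\tau_1$. We may thus assume that

$$
c\rho\le E_j(\tau,R)<\rho. \tag{18}
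$$

*Step 2: Construct a covector that detects $Y$.* The $V_i$ are bounded, so $E_{j-1}(\tau,R)\ge c\rho\ge\rho^2$. By induction, $D_{j-1}(\tau,R)\ge\rho^{2N}$. Lemma 2(ii) gives a point of $\mathbb B_R$ at which two bounds hold together: a product $\Omega(a)$ from the definition of $D_{j-1}$ has norm at least $c\rho^{2N}$, and a product from the definition of $E_j$ has norm at least $c\rho$.

Some factor $V_i(s,a)$ of the second product must be at distance at least $c\rho$ from the $(j-1)$-dimensional span of the factors of $\Omega(a)$. Thus

$$
|\Omega(a)\wedge V_i(s,a)|\ge c\rho^{2N+1}.
$$

If $i\ne2$, we are done. Assume that $i=2$ and, by continuity, that $0<s\le\tau$. From now on, fix $s$ and the indices and times in $\Omega$.

Define $p(a)$ by letting $p(a)^\top\xi$ be one fixed coordinate of $\Omega(a)\wedge\Phi(s,a)^{-1}\xi$. The coordinate can be chosen so that

$$
\sup_{a\in\mathbb B_R}|p(a)^\top Y(\zeta(s,a))|\ge c\rho^{2N+1}. \tag{19}
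$$

On the other hand, we claim that

$$
|p(a)^\top X_1(t',z(s,a),\lambda)|\le D_j(\tau,9R)\qquad\text{if } a\in\mathbb B_{2R}\text{ and }|t'-t(s,a)|\le2R. \tag{20}
$$

To see this, put $\alpha=t'-t(s,a)$. Replace $(w_0,w_1)$ by $(\alpha/h,0)$ on $[s-2h,s-h]$ and by $(-\alpha/h,0)$ on $[s-h,s]$. For small $h$ the new point lies in $\mathbb B_{9R}$. During this excursion $z$ and $\Phi$ are constant, while the clock moves by $\alpha$ and returns. As $h\to0$, the new value of $\Omega$ tends to $\Omega(a)$, and the new vector $V_1(s-h)$ tends to $\Phi(s,a)^{-1}X_1(t',z(s,a),\lambda)$. This proves (20).

*Step 3: Find a gap between scales.* Let $k\le j$ be the largest index with $E_k(s,R)>\rho^{\epsilon_k}$. Since $E_1\ge1$ and (18) holds, we have $1\le k<j$. The induction hypothesis and (16) give

$$
D_k(s,R)\ge\rho^{N\epsilon_k},\qquad E_{k+1}(s,2R)\le C\rho^{\epsilon_{k+1}}. \tag{21}
$$

Take a product that almost attains $D_k(s,R)$. For each of its $k$ factors, choose a narrow pulse of unit $L^1$ norm in the corresponding control, supported in $[0,s]$ near the corresponding time. Let $Z(a)$ be the matrix whose columns are the derivatives of $\zeta(s,a)$ in these $k$ directions. Its derivatives in $a$ are bounded independently of the pulse widths. By (15), for narrow enough pulses,

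$$
\sup_{\mathbb B_R}\det(Z^\top Z)\ge c\rho^{2N\epsilon_k}.
$$

By (19) and Lemma 2(ii), there is $a_1\in\mathbb B_R$ at which

$$
\det(Z^\top Z)\ge c\rho^{2N\epsilon_k},\qquad |p^\top Y(\zeta(s,a_1))|\ge c\rho^{2N+1}. \tag{22}
$$

*Step 4: Move $\lambda$ while keeping the state almost fixed.* Add the pulses to $a_1$ with amplitudes $\omega\in\mathbb R^k$, and let $\lambda$ vary too. Define a curve $a(\vartheta)$ with $a(0)=a_1$ by

$$
\frac{d\omega}{d\vartheta}=-c_0\operatorname{adj}(Z^\top Z)\,Z^\top\partial_\lambda\zeta,\qquad \frac{d\lambda}{d\vartheta}=c_0\det(Z^\top Z).
$$

As in DREM, the adjugate avoids division by a small determinant, so all derivatives of the curve are uniformly bounded. Fix the constant $c_0>0$ so that the speed of the curve is at most one. Then $a(\vartheta)\in\mathbb B_{2R}$ for $|\vartheta|\le R$.

The derivative of $\zeta(s,a(\vartheta))$ equals $c_0\det(Z^\top Z)$ times the component of $\partial_\lambda\zeta$ orthogonal to the columns $Z_1,\dots,Z_k$. Its norm is

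$$
c_0\sqrt{\det(Z^\top Z)}\;|Z_1\wedge\dots\wedge Z_k\wedge\partial_\lambda\zeta|\ \le\ CE_{k+1}(s,2R),
$$

where we used (15) and multilinearity. By (21), for small $R$ and $|\vartheta|\le R$,

$$
|\zeta(s,a(\vartheta))-\zeta(s,a_1)|\le\sigma:=\rho^{\epsilon_{k+1}}\le R .
$$

By (22) and the bound on the second derivative, $d\lambda/d\vartheta\ge c\rho^{2N\epsilon_k}$ on a subinterval of $[-R,R]$ of length $c\rho^{2N\epsilon_k}$. Hence $\lambda(\vartheta)$ covers an interval of length $\eta:=\rho^{5N\epsilon_k}$.

*Step 5: Apply Lemma 3.* Use the curve $\big(z(s,a(\vartheta)),\lambda(\vartheta),p(a(\vartheta))\big)$, the value $\kappa=c\rho^{2N+1}$, and the interval $I$ of length $2R$ centered at $t(s,a_1)$. By (22), this center lies in the support of $\beta$, so $I\subset[0,T]$. Since $\sigma\le R$, the bound (20) applies along the whole curve for all $t'\in I$.

By (17), $\sigma^{J_k}\le\rho^{2N+3}$ and $\eta^{\nu(J_k)}\ge\rho$. Therefore (12) gives

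$$
\rho^{2N+3}+D_j(\tau,9R)\ge c\rho^{2N+2}.
$$

Together with (16), this yields $D_j(\tau,R)\ge\rho^{2N+3}$ for small $R$. ∎

### B.3 Proof of Proposition 3

At $a_0$, the vectors $V_1(s),V_2(s)$ span $\{0\}\times\mathcal S(v_0,\lambda_0)$, while $V_0$ has first coordinate $1$. Hence $E_{d_*+1}(T,R)\ge c$. By Lemma 4 with $L=1$, there is $N$ such that $D_{d_*+1}(T,R)\ge R^N$ for all small $R$.

If every product in the definition of $D_{d_*+1}$ vanished to infinite order at $a_0$, the uniform derivative bounds would give $D_{d_*+1}(T,R)=O(R^M)$ for all $M$. So one product has a nonzero derivative, of some order $k\ge0$, at $a_0$. Smooth functions are dense in $L^1$, so this derivative is nonzero along some direction $\bar a$ with smooth components. The product is then nonzero at $a_0+h\bar a$ for all small $h\ne0$.

By (15), at these points the derivative of $\zeta(T)$ with respect to $(w_0,w_1)$ has rank at least $d_*+1$ on smooth directions. Dropping the clock coordinate, the derivative of $z(T)$ has rank at least $d_*$.

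For smooth $(w_0,w_1)$ close to $(1,v_0)$ in the smooth topology, the clock $s\mapsto t(s)$ is a diffeomorphism onto an interval that contains the support of $\beta$ in its interior. The final value of $z$ in (14) then equals the final value in (13) for the input

$$
v(t)=\beta(t)\,\frac{w_1(s(t))}{w_0(s(t))}\in C_c^\infty(0,T).
$$

This input depends smoothly on $(w_0,w_1)$, and it tends to $v_0$ as $h\to0$. By the chain rule, there are points $(v,\lambda)$ arbitrarily close to $(v_0,\lambda_0)$ at which the derivative of $z(T)$ with respect to $v$ has rank $d_*$. By B.1, this completes the proof. ∎
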